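\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\ent}{\mathsf s}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[Quenched large deviations of local fields]{Quenched Large Deviations of Local Fields for the Mean Field Ghatak-Sherrington Model at All Temperatures}
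\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the empirical distribution of spins and local fields in the mean field Ghatak-Sherrington model satisfies a quenched large deviation principle at every temperature, crystal field and external field. The rate function is deterministic, and it is the same for all i.i.d.\ couplings with mean zero, variance one and a finite fourth moment. The underlying counting theorem holds for any finite set of scalar or vector spins, so it also covers the Sherrington-Kirkpatrick model. It implies that the quenched complexity of metastable states exists at every energy and stability margin, when a total violation $o(N)$ of the stability constraints is allowed. The rate function is obtained as a limit, not by a closed formula. The proof moves the interaction, a fixed amount at a time, into blocks of increasing size.
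\end{abstract}

\maketitle

\section{Introduction and Main Results}

A basic question about a mean field spin glass is whether its thermodynamic quantities have a limit for a typical realization of the disorder. For the free energy of the Sherrington-Kirkpatrick (SK) model \cite{SK75}, this was settled by Guerra and Toninelli \cite{GT02}. Guerra \cite{Gue03} and Talagrand \cite{Tal06} then identified the limit with the Parisi formula. Panchenko \cite{Pan05} extended the formula to general bounded spins, including the Ghatak-Sherrington (GS) model \cite{GS77}.

The energy of a configuration is one moment of a finer object, the distribution of its local fields. Typical local fields have been studied in connection with the Thouless-Anderson-Palmer equations. See \cite{Cha10,Che13} for the SK model at high temperature, \cite{AJ19} for generic mixed $p$-spin models, and \cite{AC21} for these equations in the GS model. Chen and Fierro \cite{CF26} recently proved that at high temperature the Gibbs law of a single GS local field is close to a random mixture of $2S+1$ Gaussians.

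Their result leads to the question studied here. Which distributions of local fields occur in a given sample, and how much Gibbs mass does each carry? A special case is the counting of metastable states, since stability under single-spin moves is a constraint on the local fields. That problem goes back to \cite{TE80,BM80}. The annealed count is understood, see \cite{ADLO19} for the SK model and McKenna-Wu \cite{MW26} for more general models including the GS model. The second moment method gives quenched statements in certain regimes where the annealed answer is correct \cite{DGZ23,MSS24}. To our knowledge, the existence of a quenched limit was open in general, even for the SK model.

There are two obstacles. A Hamiltonian built from local fields is not a Gaussian process, because it is nonlinear in the couplings. Also, Gaussian interpolation produces an indefinite quadratic form in the overlaps, so the Guerra-Toninelli derivative has no sign. The second obstacle has recently been overcome for non-convex multi-species Ising models \cite{CIM26,BM26}, see also \cite{Int26}. Those models are linear in the disorder. In another direction, the preprint \cite{OAI26} treats Ising Hamiltonians given by an orthogonally invariant quadratic form.

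In this paper, we prove that the quenched limit exists for every distribution of local fields and every finite spin set. This gives a quenched large deviation principle for the GS model with no restriction on its parameters.

\subsection{Definition and notation}

Let $\cS\subset\R^d$ be a nonempty finite set, and let $S\ge1$ bound the norms of its elements. We view $\sigma\in\cS^N$ as an $N\times d$ matrix. Let $(g_{ij})_{1\le i<j}$ be an infinite i.i.d.\ array with
\begin{equation}\label{eq:disorder}
\E g_{12}=0,\qquad \E g_{12}^2=1,\qquad \E g_{12}^4<\infty,
\end{equation}
and put $g_{ji}=g_{ij}$. The local fields and their empirical distribution are
\[
l_i(\sigma)=\frac1{\sqrt N}\sum_{j\le N,\,j\ne i}g_{ij}\sigma_j,\qquad
L_N(\sigma)=\frac1N\sum_{i=1}^N\delta_{(\sigma_i,l_i(\sigma))}.
\]
Thus $L_N(\sigma)$ belongs to the space $\cP$ of probability measures on $\cS\times\R^d$, which carries the weak topology.

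The GS model has $\cS=\{0,\pm1,\ldots,\pm S\}$, parameters $\beta>0$ and $D,h\in\R$, and Hamiltonian
\[
H_N(\sigma)=\frac\beta{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+D\sum_i\sigma_i^2+h\sum_i\sigma_i=N\cE(L_N(\sigma)),
\]
where $\cE(\nu)=\int(\frac\beta2ml+Dm^2+hm)\,d\nu(m,l)$. Its Gibbs measure is proportional to $e^{H_N(\sigma)}$. The choice $\cS=\{\pm1\}$ gives the SK model.

For matrices, $a\cdot b$ and $|a|$ are the Frobenius inner product and norm, and $\|a\|$ is the operator norm. A GOE matrix of size $N$ is $W=(G+G^\T)/\sqrt{2N}$, where $G$ has i.i.d.\ standard Gaussian entries.

\subsection{Main results}

We begin with a limit theorem for configurations whose local fields are tied to target values $y$. Fix $K>0$. For a nonempty finite set $\cB\subset\cS^N\times\R^{N\times d}$, a GOE matrix $W$ and $t\ge0$, let
\begin{equation}\label{eq:soft}
Z_t(\cB)=\sum_{(\sigma,y)\in\cB}\exp\Big(-\frac K2\big|\sqrt t\,W\sigma-y\big|^2\Big),\qquad
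F_t(\cB)=\frac1N\E\log Z_t(\cB).
\end{equation}
A \emph{block} of size $n$ is a nonempty finite set $A\subset\cS^n\times\R^{n\times d}$. Stacking $M$ of its elements gives a set $A^M$ on $N=Mn$ sites. An \emph{$M$-type} is a probability measure $\mu$ on $A$ whose weights are multiples of $1/M$. We write $A^M_\mu$ for the set of sequences in $A^M$ with empirical distribution $\mu$.

\begin{theorem}[Thermodynamic limit with prescribed fields]\label{thm:soft}
For every block $A$, $K>0$ and $t\ge0$, the sequence $F_t(A^M)$ converges as $M\to\infty$. So does $F_t(A^M_{\mu_M})$, for every convergent sequence of $M$-types $\mu_M$.
\end{theorem}

Our main result is the following.

\begin{theorem}[Quenched large deviations of local fields]\label{thm:ldp}
There is an upper semicontinuous function $\ent:\cP\to\{-\infty\}\cup[0,\log|\cS|]$, depending only on $\cS$, such that $\{\ent\ge0\}$ is compact and the following hold almost surely under \eqref{eq:disorder}.

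\textup{(a)} For every Borel set $\Gamma\subset\cP$, the number $\cN_N(\Gamma)$ of $\sigma\in\cS^N$ with $L_N(\sigma)\in\Gamma$ satisfies
\[
\sup_{\Gamma^\circ}\ent\le\liminf_{N\to\infty}\frac1N\log\cN_N(\Gamma)
\le\limsup_{N\to\infty}\frac1N\log\cN_N(\Gamma)\le\sup_{\overline\Gamma}\ent .
\]

\textup{(b)} For every continuous $f:\cS\times\R^d\to\R$ of at most linear growth,
\[
\lim_{N\to\infty}\frac1N\log\sum_{\sigma}\exp\sum_{i=1}^Nf(\sigma_i,l_i(\sigma))
=\max_{\ent(\nu)\ge0}\Big(\ent(\nu)+\int f\,d\nu\Big).
\]

\textup{(c)} In the GS and SK models, for all $\beta>0$ and $D,h\in\R$, the law of $L_N(\sigma)$ under the Gibbs measure satisfies a large deviation principle with speed $N$. Its rate function is
\[
I(\nu)=\max_{\{\ent\ge0\}}(\ent+\cE)-\ent(\nu)-\cE(\nu)
\]
on $\{\ent\ge0\}$, and $I=+\infty$ elsewhere.
\end{theorem}

In the GS or SK model, let $\Delta_i(\sigma)$ be the smallest loss in $H_N$ caused by changing the spin $\sigma_i$. Then $\Delta_i(\sigma)=\Delta(\sigma_i,l_i(\sigma))$, where
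\[
\Delta(m,l)=\min_{m'\ne m}\big[(\beta l+h)(m-m')+D(m^2-m'^2)\big].
\]
Define $\mathcal C(e,\kappa)=\max\{\ent(\nu):\ent(\nu)\ge0,\ \cE(\nu)=e,\ \nu(\Delta\ge\kappa)=1\}$, with $\max\emptyset=-\infty$.

\begin{corollary}[Quenched complexity]\label{cor:complexity}
Let $e,\kappa\in\R$, and let $\mathcal M_N(\varepsilon)$ be the number of $\sigma$ with
\[
|H_N(\sigma)-eN|<\varepsilon N\qquad\text{and}\qquad\sum_i(\kappa-\Delta_i(\sigma))_+<\varepsilon N.
\]
Under \eqref{eq:disorder}, almost surely,
\begin{equation}\label{eq:complexity}
\lim_{\varepsilon\downarrow0}\liminf_{N\to\infty}\frac1N\log\mathcal M_N(\varepsilon)
=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\frac1N\log\mathcal M_N(\varepsilon)=\mathcal C(e,\kappa).
\end{equation}
If the couplings are Gaussian, then for each $e$ and all but countably many $\kappa\le0$, the same holds with the second condition replaced by $\min_i\Delta_i(\sigma)\ge\kappa$.
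\end{corollary}

\begin{remark}
We do not give a Parisi-type formula for $\ent$. We also do not exclude that $\kappa=0$ is an exceptional value in the last statement. For exact local maxima with Gaussian couplings, the proof gives the bounds $\mathcal C(e,0+)$ and $\mathcal C(e,0)$.
\end{remark}

\begin{remark}
By part \textup{(a)}, the set $\{L_N(\sigma):\sigma\in\cS^N\}$ converges almost surely to $\{\ent\ge0\}$ in the Hausdorff metric. Taking for $\cS$ finer and finer grids in $[-1,1]^d$, we see that these Wigner matrices converge along the full sequence in the sense of action convergence \cite{BS22}.
\end{remark}

\subsection{Structure of the paper}

Section~\ref{sec:soft} proves Theorem~\ref{thm:soft}. After fixing a type, we may assume that the system consists of large blocks, each of which is one orbit of a permutation group. We show that a fixed amount $\delta$ of the interaction variance can then be moved inside the blocks at negligible cost. The reason is that the disorder seen by a block is log-concave given its configuration, which forces all blocks to have nearly the same overlaps. The moved interaction is absorbed into the targets $y$, producing a new block. Since $\delta$ does not depend on the block, $\lceil t/\delta\rceil$ steps remove the interaction.

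The interpolation is that of \cite{GT02}. The use of a small hierarchical field to concentrate conditional overlaps comes from Mourrat \cite{Mou21}. We work with the associated multiscale measure, as do \cite{BM26,Int26}. Our contribution is the treatment of the nonlinear dependence on the disorder and the iteration over block sizes.

Section~\ref{sec:ldp} deduces Theorem~\ref{thm:ldp} and Corollary~\ref{cor:complexity}.

\section{Proof of Theorem~\ref{thm:soft}}\label{sec:soft}

Fix $K$ and an upper bound $T$ for $t$. A set on $N$ sites is \emph{$\Theta$-bounded} if $|y|^2\le\Theta N$ for all its elements. Positive constants $C,c$ depend only on $K,T,\cS,\Theta$, and further dependence is shown by subscripts. A block is \emph{transitive} if some group of permutations of its sites preserves it and acts transitively on it.

Let $A$ be a block of size $n$ and $N=Mn$. Take independent GOE matrices $W$ of size $N$ and $W_1,\ldots,W_M$ of size $n$. For $0\le s\le1$, define $F_{t,s}(A,M)$ like $F_t(A^M)$, with $\sqrt t\,W$ replaced by
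\[
J=\sqrt t\,W+\sqrt s\,\diag(W_1,\ldots,W_M).
\]
Most of this section is devoted to the next statement.

\begin{proposition}\label{prop:step}
There is $\delta>0$, depending only on $K,T,\cS$, with the following property. For each $\Theta$ there is a sequence $\varepsilon_n\to0$ such that, for every transitive $\Theta$-bounded block $A$ of size $n$, all $t\le T$ and $0\le s\le\min(\delta,t)$,
\[
\limsup_{M\to\infty}|F_t(A^M)-F_{t-s,s}(A,M)|\le\varepsilon_n.
\]
\end{proposition}

We first recall the multiscale measure. Let $G_0,\ldots,G_{k-1}$ be independent standard Gaussian vectors, where $G_j$ is said to be at level $j$. Let $H(G,x)$ be a Hamiltonian, and let $\lambda$ be a probability measure on configurations $x$. Set
\begin{equation}\label{eq:recursion}
\Phi_{k-1}=\log\int e^H\,d\lambda,\qquad
\Phi_{j-1}=\frac kj\log\E_{G_j}e^{j\Phi_j/k}\quad(1\le j<k).
\end{equation}
Let $\bP$ be the law of $(G,x)$ with density
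\begin{equation}\label{eq:density}
\exp\Big(H-\frac1k\sum_{j=0}^{k-1}\Phi_j\Big)
\end{equation}
with respect to the product of the Gaussian measure and $\lambda$. Under $\bP$, the vector $G_0$ is standard Gaussian, each later $G_j$ is tilted by $e^{j\Phi_j/k}$, and $x$ is a Gibbs sample. Let $\cG_j$ be generated by $G_0,\ldots,G_j$ for $j<k$, and let $\cG_k$ be generated by $(G,x)$. Write $\bP_j$ for the law of two copies that share $G_0,\ldots,G_j$ and are conditionally independent given these variables.

Let $\partial$ be a derivative in a parameter of $H$, or in the variables of level at most $j$. With $\zeta_i=\bE[\partial H|\cG_i]$, differentiating \eqref{eq:recursion} gives
\begin{equation}\label{eq:second}
\partial\Phi_j=\zeta_j,\qquad
\partial^2\Phi_j=\bE[\partial^2H|\cG_j]+\sum_{i=j+1}^k\frac ik\,\bE[(\zeta_i-\zeta_{i-1})^2|\cG_j].
\end{equation}

We also use the standard cascade representation, see \cite{PT07} and \cite[Chapters 2 and 4]{Pan13}. Let $(w_\alpha)_{\alpha\in\mathbb N^{k-1}}$ be a Ruelle cascade with parameters $1/k,\ldots,(k-1)/k$. Attach an independent copy of $G_j$ to each node of depth $j$, and let $G_\alpha$ collect the copies on the path to $\alpha$. Let $\langle\cdot\rangle$ denote sampling from the measure proportional to $w_\alpha e^{H(G_\alpha,x)}d\lambda(x)$. Then the following hold under $\E\langle\cdot\rangle$:
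\begin{itemize}
\item one replica $(G_\alpha,x)$ has law $\bP$;
\item the array of branching depths $(\alpha^a\wedge\alpha^b)_{a,b}$ has the same law as for $H=0$, and $\alpha^1\wedge\alpha^2$ is uniform on $\{0,\ldots,k-1\}$;
\item given $\alpha^1\wedge\alpha^2=j$, the two replicas have law $\bP_j$.
\end{itemize}

We apply this to a perturbation of our model. Let $A$ be transitive and $\Theta$-bounded, and let $\lambda$ be uniform on $A^M$. Fix $\eta\in(0,1]$, an integer $r\ge3$ and a multiple $k$ of $r$. Place $J$ at level $0$. Take standard Gaussian $N\times2d$ matrices $Y_j$ at level $j$ and $\widetilde Y_i$ at level $ik/r$, and set
\[
U=(U',U'')=\sum_{j=1}^{k-1}Y_ja_j+\sqrt{\eta/r}\sum_{i=1}^{r-1}\widetilde Y_i,
\]
where $U'$ and $U''$ have $d$ columns each. For $x=(\sigma,y)$, define
\begin{equation}\label{eq:H}
\rho=y-J\sigma-\sigma B-U',\qquad \tau=\rho Q,\qquad H=-\tfrac12\,\rho\cdot\tau+U''\cdot\sigma .
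\end{equation}
The parameter $\theta=(Q,B,a_1,\ldots,a_{k-1})$ ranges over the following box. The matrix $Q$ is symmetric, and the entries of the $d\times d$ matrices $Q/K-\mathrm{Id}$ and $B$ are at most $\eta/4d$ in absolute value. The entries of the $2d\times2d$ matrices $\sqrt{k/\eta}\,a_j-\mathrm{Id}$ are at most $1/4d$ in absolute value. In particular, the spectrum of $Q$ lies in $[K/2,2K]$, each $a_j$ is invertible, and a row of $U$ has total variance at most $7d\eta$ before tilting.

The relevant overlaps are those of
\[
v=(\tau,\sigma)=\nabla_UH,\qquad v_j=\bE[v|\cG_j].
\]
Given a set $\mathcal I$ of $n'$ sites, restrict all matrices to the rows in $\mathcal I$ and put
\[
R_{a,b}=\frac{(v^a)^\T v^b}{n'},\qquad p_j=\frac{\bE\, v_j^\T v_j}{n'},\qquad
\cD(\mathcal I)=\bE|R_{1,1}-p_k|+\frac1k\sum_{j=0}^{k-1}\bE_j|R_{1,2}-p_j|.
\]
Since $(v_j)$ is a martingale, $p_j$ increases in the positive semidefinite order. Our goal is to make $\cD(\mathcal I)$ small when $\mathcal I$ is a single block.

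\begin{lemma}\label{lem:moments}
We have $\bE e^{c|v|^2}\le e^{CN}$ and $\bE(|U|^2/\eta+|Y_j|^2)\le CN$. The same bounds hold if $U$ is multiplied in \eqref{eq:H} by a number in $[0,1]$.
\end{lemma}

\begin{proof}
We use an inequality that will be needed again. Suppose that $\langle\cdot\rangle$ is obtained by tilting a probability measure $\langle\cdot\rangle_0$ by $e^H$, with $H$ of the form \eqref{eq:H} on $N$ sites. For any variable $V\ge|U|$, set $\Xi=\frac12\rho\cdot\tau+\sqrt N\,V\ge0$. Jensen's inequality in the denominator gives
\begin{equation}\label{eq:basic}
\langle e^\Xi\rangle\le e^\Lambda,\qquad
\Lambda=\log\big\langle e^{(S+1)\sqrt NV}\big\rangle_0+C\Big(N+\max_\sigma|J\sigma|^2+\langle V^2\rangle_0\Big).
\end{equation}
It follows that $\langle e^{c\Xi}\rangle\le e^{c\Lambda}$ for $c\le1$, and $\langle\Xi^q\rangle\le C_q(1+\Lambda)^q$ for $q\ge1$.

Apply this in the cascade representation with $V=|U|/\sqrt\eta+|Y_j|$. Note that
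\[
\max_\sigma|J\sigma|^2\le2S^2\Big(TN\|W\|^2+n\sum_{b\le M}\|W_b\|^2\Big).
\]
Gaussian tail bounds give $\E e^{c\Lambda}\le e^{CN}$ for small $c$. Both claims follow, since $|v|^2\le C(N+\Xi)$ and $V^2\le\Xi^2/N$.
\end{proof}

The next lemma reduces the concentration of overlaps to that of one-replica quantities.

\begin{lemma}\label{lem:overlap}
Restrict all matrices to a set $\mathcal I$ of $n'$ sites, and suppose that $\bE|v|^2\le Cn'$. Let either $q=k$ and $X_i=a_i^{-1}Y_i^\T v/n'$, or $q=r$ and $X_i=\sqrt{r/\eta}\,\widetilde Y_i^\T v/n'$. Then
\[
\cD(\mathcal I)\le\bE|R_{1,1}-p_k|+\frac C{\sqrt q}+C_{q,\eta}\Big(\frac1{\sqrt{n'}}+\max_{1\le i<q}\bE|X_i-\bE X_i|\Big).
\]
\end{lemma}

\begin{proof}
The Gaussian matrix in $X_i$ is at level $j_i=ik/q$. Put $\gamma_i=\Tr(p_{j_{i+1}}-p_{j_{i-1}})$, so that $\sum_i\gamma_i\le C$. Fix $1\le i\le q-2$ and $j_{i-1}\le j<j_i$. The other values of $j$ contribute at most $C/q$ to $\cD(\mathcal I)$.

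Let $\partial$ differentiate the Gaussian matrix in $X_i$ in the direction that shifts $U$ by a fixed matrix $u$. A second derivative of a log-density has nonpositive mean. For the law of $G_{j_i}$ given $\cG_{j_i-1}$, this says that $\bE[\partial^2\Phi_{j_i}|\cG_{j_i-1}]\le C_{q,\eta}|u|^2$. Since $\partial H=u\cdot v$ and $\partial^2H\ge-2K|u|^2$, formula \eqref{eq:second} yields
\[
\bE\big[(u\cdot(v-v_{j_i}))^2\,\big|\,\cG_j\big]\le C_{q,\eta}|u|^2 .
\]
Under $\bP_j$ we may let $u$ depend on the other replica. Doing so for each replica in turn, we replace $v^1,v^2$ in $R_{1,2}$ by $v^1_{j_i},v^2_{j_i}$ at an $L^1$ cost $C_{q,\eta}/\sqrt{n'}$. As $\bE|v_{j_i}-v_j|^2\le n'\gamma_i$, we get
\begin{equation}\label{eq:decor}
\bE_j\big|R_{1,2}-v_j^\T v_j/n'\big|\le C_{q,\eta}/\sqrt{n'}+C\sqrt{\gamma_i}.
\end{equation}

Next, Gaussian integration by parts against \eqref{eq:density} gives
\[
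\bE[X_i|\cG_{j_i-1}]=-\diag(Q,0)+\frac1{n'}\bE\Big[v^\T v-\frac1k\sum_{j'=j_i}^{k-1}v_{j'}^\T v_{j'}\,\Big|\,\cG_{j_i-1}\Big].
\]
Hence $q\,\bE[X_{i+1}-X_i|\cG_j]$ is the average of $\bE[v_{j'}^\T v_{j'}|\cG_j]/n'$ over $j_i\le j'<j_{i+1}$. This average exceeds $v_j^\T v_j/n'$ by a positive semidefinite matrix of expected trace at most $\gamma_i$. Therefore
\[
\bE\big|v_j^\T v_j/n'-p_j\big|\le2\gamma_i+2q\max_{i'}\bE|X_{i'}-\bE X_{i'}|.
\]
Add this to \eqref{eq:decor}, average over $j$, and use $q^{-1}\sum_i\sqrt{\gamma_i}\le C/\sqrt q$.
\end{proof}

For the whole system, the required concentration follows by averaging over $\theta$. Let $\int d\theta$ denote the uniform average over the box.

\begin{lemma}\label{lem:bulk}
Uniformly in $t\le T$ and $s\le1$,
\[
\int\cD(\{1,\ldots,N\})\,d\theta\le Ck^{-1/2}+C_{k,\eta}N^{-1/4}.
\]
\end{lemma}

\begin{proof}
Let $\partial$ be the derivative in one coordinate of $\theta$, and integrate in that coordinate only. Lemma~\ref{lem:moments} gives $\bE|\partial H|+\bE|\partial^2H|\le CN$. In particular, the integral of $\bE\,\partial^2\Phi_0$ is at most $CN$. The sum in \eqref{eq:second} is at least $k^{-1}\Var(\partial H|\cG_0)$ when $j=0$, so
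\[
\int\bE\Var(\partial H|\cG_0)\le CkN,\qquad\int\bE|\partial^2\Phi_0|\le CN.
\]
The gradient of $H$ in the standard Gaussian variables defining $J$ has norm at most $C|\tau|$. The Gaussian Poincar\'e inequality thus gives $\Var\Phi_0\le CN$. Apply the one-dimensional inequality $\|f'\|_1\le C(\epsilon\|f''\|_1+\epsilon^{-1}\|f\|_1)$ to $f=\Phi_0-\bE\Phi_0$, with $\epsilon$ equal to $N^{-1/4}$ times the length of the interval. Since $\partial\Phi_0=\bE[\partial H|\cG_0]$, we obtain
\[
\int\bE|\partial H-\bE\partial H|\le C_{k,\eta}N^{3/4}.
\]
Up to constant factors, the derivatives $\partial H$ are the entries of $Y_j^\T v$, $\sigma^\T\tau$ and $\rho^\T\rho$. Moreover $\tau^\T\tau=Q\rho^\T\rho Q$, and $\sigma^\T\sigma$ is constant by transitivity. Now use Lemma~\ref{lem:overlap} with $q=k$.
\end{proof}

We next separate the first block from the others by the cavity method. The other $M-1$ blocks form a system of the same kind, with $t$ replaced by $t_-=t(1-1/M)$. We mark its quantities with a minus sign, and write $\cD^-$ for the value of $\cD$ on all its sites. Until the end of Lemma~\ref{lem:block}, the symbols $\sigma,y,v,U,\widetilde Y_i$ refer to the first block.

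Let $g$ be the $n\times(N-n)$ off-diagonal corner of $J$. The $n\times n$ corner equals $\sqrt{s_+}\,W'$, where $W'$ is a GOE matrix and $s_+=s+t/M$. Expanding the square shows that the full Hamiltonian is
\begin{equation}\label{eq:cavity}
H^-+H^{\mathrm{bl}}-\tfrac12\Tr(Q\sigma^\T gg^\T\sigma).
\end{equation}
Here $H^{\mathrm{bl}}$ is \eqref{eq:H} on $n$ sites, with matrix $\sqrt{s_+}\,W'$ and with $U$ replaced by
\[
U^{\mathrm{bl}}=U+(g\sigma^-,g\tau^-).
\]
As $\sigma^\T\sigma$ is constant on $A$, the last term of \eqref{eq:cavity} is constant up to an error $Cn\|gg^\T-t_-\mathrm{Id}\|$. For fixed $n$, this error tends to zero in every $L^q$ as $M\to\infty$.

Across replicas of the minus system, the rows of $(g\tau^-,g\sigma^-)$ are independent Gaussian processes with covariance $t_-R^-_{a,b}$. This suggests the following \emph{block model}. Replace $(g\tau^-,g\sigma^-)$ in $H^{\mathrm{bl}}$ by a sum of independent Gaussian matrices at levels $0,\ldots,k$. The one at level $j$ has i.i.d.\ centered rows of covariance $t_-(p^-_j-p^-_{j-1})$, where $p^-_{-1}=0$. The variables at level $k$ are treated as part of the configuration. Let $\bP^{\mathrm{bl}}$ be the resulting multiscale measure. An \emph{observable} is an entry of $v^\T v/n$ or of some $\widetilde Y_i^\T v/n$.

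\begin{lemma}\label{lem:cavity}
For $M\ge M_0(n)$, the expectation of $(|v|+|\widetilde Y_i|)^8$ is at most $Cn^4$ under both $\bP$ and $\bP^{\mathrm{bl}}$. Moreover, for fixed $A,\eta,r$, there is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$, independent of $k,M,t,s,\theta$, such that for every observable $O$ and $z\in\R$,
\[
\big|\bE\min(1,|O-z|)-\bE^{\mathrm{bl}}\min(1,|O-z|)\big|\le\omega(\cD^-+1/M).
\]
\end{lemma}

\begin{proof}
Use the cascade representation. Let $\langle\cdot\rangle_0$ be the product of the Gibbs measure of the minus system and the uniform measure on $A$. Put $V=|U^{\mathrm{bl}}|+|\widetilde Y_i|$. Given a replica of the minus system, the two matrices in $V$ have independent Gaussian rows of total variance at most $C(1+|v^-|^2/N)$. By Lemma~\ref{lem:moments} and Jensen's inequality, for large $M$,
\begin{equation}\label{eq:ui}
\E\big\langle e^{(S+1)\sqrt nV}\big\rangle_0\le\bE^-e^{Cn(1+|v^-|^2/N)}\le e^{Cn}.
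\end{equation}
Apply \eqref{eq:basic} on $n$ sites, adding to $\Lambda$ twice the error from \eqref{eq:cavity}. By \eqref{eq:ui}, $\E\Lambda^8\le Cn^8$, which gives the moment bound under $\bP$. The same proof applies to $\bP^{\mathrm{bl}}$, because $\Tr p_k^-\le C$.

For the second claim, let $f=\min(1,|O-z|)$. Up to an error vanishing as $M\to\infty$,
\[
\bE f=\E\frac{\langle fe^{H^{\mathrm{bl}}}\rangle_0}{\langle e^{H^{\mathrm{bl}}}\rangle_0}.
\]
By \eqref{eq:ui}, $e^{H^{\mathrm{bl}}}$ is uniformly integrable. By Jensen's inequality, the denominator is uniformly bounded below in probability. So we may truncate $H^{\mathrm{bl}}$ to a large fixed interval, and then replace the reciprocal of the denominator by a fixed polynomial, with uniformly small error.

What remains is a finite sum of bounded functions of finitely many replicas, equicontinuous on compact sets. Integrate out $W'$, $g$ and the fields of the first block. Each term becomes a function of the covariance matrix of these Gaussian fields, uniformly continuous on bounded sets. The covariance is determined by the arrays $(R^-_{a,b})$ and $(\alpha^a\wedge\alpha^b)$. Replace $R^-_{a,a}$ by $p^-_k$, and $R^-_{a,b}$ by $p^-_{\alpha^a\wedge\alpha^b}$ for $a\ne b$. The error tends to zero with $\cD^-$.

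The array $(\alpha^a\wedge\alpha^b)$ has the law of the untilted cascade. We have therefore arrived at the expression obtained by applying the same truncation and polynomial to $\bE^{\mathrm{bl}}f$.
\end{proof}

We now choose $\delta$. The cavity field in the next lemma may have large variance. Only the interaction inside the block has to be small.

\begin{lemma}\label{lem:block}
There is $\delta\in(0,1/2]$, depending only on $K,T,\cS$, such that if $s_+\le2\delta$ and $M\ge M_0(n)$, then every observable has variance at most $C/n$ under $\bP^{\mathrm{bl}}$.
\end{lemma}

\begin{proof}
Write the first $d$ columns of $U^{\mathrm{bl}}$ as $u=\sum_{j=0}^kG_jb_j$. Here $G_j$ is the standard Gaussian matrix with $n$ rows that collects the field variables at level $j$. We have
\[
\sum_j|b_j|^2\le V_0:=TS^2+7d.
\]
This bound does not involve $\Theta$, since $u$ contains $g\sigma^-$ but not $g\tau^-$. Regard level $k$ as a further step of \eqref{eq:recursion}, with weight $k/k=1$. Split
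\[
H^{\mathrm{bl}}=H^0+\widehat H,\qquad H^0=-\tfrac12\,u\cdot uQ .
\]

We first absorb $H^0$, which does not depend on $(\sigma,y)$, into the Gaussian measure. Put $u_j=\sum_{i\le j}G_ib_i$. The recursion for $H^0$ has the solution $\Phi^0_j=-\frac12u_j\cdot u_jQ_j+\text{const}$, where
\[
Q_k=Q,\qquad Q_{j-1}^{-1}=Q_j^{-1}+\tfrac jk\,b_j^\T b_j .
\]
In particular $\|Q_j\|\le2K$. The multiscale measure $\bP^0$ of $H^0$ is centered Gaussian, with i.i.d.\ rows for the fields. Given the past, a row of $G_j$ has covariance $(\mathrm{Id}+\frac jkb_jQ_jb_j^\T)^{-1}$. Its conditional mean is linear in the corresponding row of $u_{j-1}$, with a coefficient of norm at most $2K|b_j|$. Thus, for a single row,
\[
\bE^0|u_j|^2\le(1+2K|b_j|^2)^2\,\bE^0|u_{j-1}|^2+|b_j|^2 .
\]
Iterating gives $\bE^0|u_j|^2\le V_0e^{4KV_0}$. The rows of each $\widetilde Y_i$ then also have second moments bounded in terms of $K,T,\cS$.

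Let $w$ consist of the normalized innovations of $G_0,\ldots,G_k$ under $\bP^0$, together with the standard Gaussian variables defining $W'$. Under $\bP^0$, the vector $w$ is standard Gaussian and generates the same filtration. By the row bounds, the linear maps from $w$ to $u$ and to $\widetilde Y_i$ have norms bounded in terms of $K,T,\cS$. The map from $w$ to $W'\sigma$ has norm at most $\sqrt2S$.

For fixed $(\sigma,y)$, the function $\widehat H$ is affine in $w$ except for the terms
\[
-\sqrt{s_+}\,(W'\sigma)\cdot uQ-\tfrac{s_+}2\,(W'\sigma)\cdot W'\sigma Q .
\]
Hence we can choose $\delta=\delta(K,T,\cS)$ so that $\|\nabla_w^2\widehat H\|\le1/4$.

The differences $\widehat\Phi_j=\Phi_j-\Phi^0_j$ solve \eqref{eq:recursion} for the Hamiltonian $\widehat H$ in the variables $w$. By \eqref{eq:second}, $\nabla^2\widehat\Phi_j\ge-\frac14\mathrm{Id}$. By \eqref{eq:density}, the log-density of $w$ given $(\sigma,y)$ under $\bP^{\mathrm{bl}}$ is
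\[
-\frac{|w|^2}2+\widehat H-\frac1k\sum_{j=0}^{k-1}\widehat\Phi_j+\text{const}.
\]
Its Hessian is at most $-\frac12\mathrm{Id}$. The Brascamp-Lieb inequality \cite{BL76} and Lemma~\ref{lem:cavity} give
\[
\bE^{\mathrm{bl}}\Var(O\,|\,\sigma,y)\le2\,\bE^{\mathrm{bl}}|\nabla_wO|^2
\le\frac C{n^2}\max_i\bE^{\mathrm{bl}}\big(|v|^2+|\widetilde Y_i|^2\big)\le\frac Cn .
\]
Finally, both $\bP^{\mathrm{bl}}$ and $O$ are invariant when a site permutation preserving $A$ is applied to all the variables. By transitivity, $\bE^{\mathrm{bl}}[O\,|\,\sigma,y]$ is constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
For $0\le s'\le s$, let $\phi(s')=\bE\Phi_0/N$ in the perturbed model with variances $(t-s',s')$. Split an overlap matrix $R$ into four $d\times d$ parts according to $v=(\tau,\sigma)$, and define the quadratic form
\[
\xi(R)=\tfrac12\big(R^{\tau\tau}\cdot R^{\sigma\sigma}+R^{\tau\sigma}\cdot R^{\sigma\tau}\big).
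\]
The first two derivatives of $H$ in the direction $e_ie_{i'}^\T+e_{i'}e_i^\T$ of $J$ are
\[
\tau_i\cdot\sigma_{i'}+\tau_{i'}\cdot\sigma_i\qquad\text{and}\qquad
-(1+\delta_{ii'})(\sigma_i\cdot\sigma_iQ+\sigma_{i'}\cdot\sigma_{i'}Q).
\]
In Gaussian interpolation, the contributions of the second expression from $W$ and from the $W_b$ cancel up to $O(1/n)$. Summing by parts in \eqref{eq:second}, we find
\[
\phi'=\bE\,\Omega_{1,1}-\frac1k\sum_{j=0}^{k-1}\bE_j\,\Omega_{1,2}+O(1/n),\qquad
\Omega_{a,a'}=\frac1M\sum_{b=1}^M\xi\big(R^{(b)}_{a,a'}\big)-\xi(R_{a,a'}).
\]
Here $R^{(b)}$ is the overlap on block $b$, and $R$ is the overlap on all sites. Since $R$ is the average of the $R^{(b)}$, we have $|\Omega|\le CM^{-1}\sum_b|R^{(b)}-p|^2$ for any matrix $p$. Let $\mathcal I$ be the first block. Exchangeability of the blocks, the Cauchy-Schwarz inequality and the moment bound of Lemma~\ref{lem:cavity} give
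\[
|\phi'|\le C\,\cD(\mathcal I)^{1/2}+C/n .
\]

Take $M$ large enough that $s_+\le2\delta$. Lemmas~\ref{lem:cavity} and~\ref{lem:block} show that every observable satisfies
\[
\bE|O-\bE O|\le C\big(n^{-1/2}+\omega(\cD^-+1/M)\big)^{1/2}.
\]
Here the moment bound removes the truncation at $1$. Insert this into Lemma~\ref{lem:overlap} with $q=r$. By Lemma~\ref{lem:bulk}, the term $\omega$ vanishes after averaging over $\theta$ and letting first $M$ and then $k$ tend to infinity. Therefore
\[
\limsup_{k\to\infty}\limsup_{M\to\infty}\int|\phi(s)-\phi(0)|\,d\theta\le Cr^{-1/4}+C_{r,\eta}\,n^{-1/8}.
\]

It remains to remove the perturbation at both endpoints. Scale $U$ linearly to zero, and move $(Q,B)$ linearly to $(K\,\mathrm{Id},0)$. By \eqref{eq:second} and Lemma~\ref{lem:moments}, this changes $\phi$ by at most $C\sqrt\eta$. The resulting values are $F_t(A^M)$ and $F_{t-s,s}(A,M)$, each minus $n^{-1}\log|A|$. So the limit superior in the proposition is at most
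\[
C\sqrt\eta+Cr^{-1/4}+C_{r,\eta}\,n^{-1/8}.
\]
Let $\varepsilon_n$ be the infimum of this expression over $\eta$ and $r$.
\end{proof}

To reduce general blocks to transitive ones, we need three elementary facts about $\Theta$-bounded sets $\cB$ with $\log|\cB|=O(N)$.

\begin{enumerate}
\item[(i)] Moving $(\sigma,y)$ by at most $\epsilon\sqrt N$, where $\epsilon\le1$, changes the exponent in \eqref{eq:soft} by at most $C\epsilon N(1+\|W\|^2)$.

\item[(ii)] On the convex set $\{\|W\|\le4\}$, whose complement has exponentially small probability, $\log Z_t(\cB)$ is a $C\sqrt N$-Lipschitz function of the underlying Gaussian variables. Lipschitz extension and Gaussian concentration give, for fixed $\epsilon>0$ and large $N$,
\begin{equation}\label{eq:conc}
\PP\big(|\log Z_t(\cB)-NF_t(\cB)|>\epsilon N,\ \|W\|\le4\big)\le2e^{-c\epsilon^2N}.
\end{equation}

\item[(iii)] Adding a bounded number of sites with fixed bounded values of $(\sigma_i,y_i)$ changes $F_t(\cB)$ by $o(1)$. Indeed, the vector of old fields moves by $O(\|W\|)$ in norm, which is negligible. The new terms in the exponent are nonpositive. By Jensen's inequality they cost $O(1)$ in expectation, since the new rows are independent of the old Gibbs measure.
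\end{enumerate}

\begin{lemma}\label{lem:types}
Fix a block $A$. Then $F_t(A^M)=\max_\mu F_t(A^M_\mu)+o(1)$. Moreover, for every $\epsilon>0$ and all large $m$, the following holds as $M\to\infty$ with $M-mM'$ nonnegative and bounded. For all $M$-types $\mu$ and $m$-types $\mu'$ with $\|\mu-\mu'\|_1\le2|A|/m$,
\[
\big|F_t(A^M_\mu)-F_t\big((A^m_{\mu'})^{M'}\big)\big|\le\epsilon+o(1).
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:conc}, since there are polynomially many types.

For the second, extend the sequences in $A^{mM'}_{\mu'}$ by $M-mM'$ fixed letters. This set and $A^M_\mu$ can each be mapped into the other by changing at most $2|A|M/m+O(1)$ letters. Such a map is at most $e^{o_m(1)M}$-to-one, where $o_m(1)\to0$ as $m\to\infty$. By (i) and (iii), we may thus assume that $M=mM'$ and $\mu=\mu'$.

Put $\cB=A^M_\mu$ and $\cB'=(A^m_\mu)^{M'}\subset\cB$. The standard bounds on type classes give
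\[
\varrho:=|\cB'|/|\cB|\ge(m+1)^{-|A|M'}.
\]
Let $\pi$ be a uniform permutation of the $M$ letters. For fixed $W$, the variable $Z_t(\pi\cB')$ is at most $Z_t(\cB)$ and has mean $\varrho Z_t(\cB)$. Hence it is at least $\varrho Z_t(\cB)/2$ with probability at least $\varrho/2$. The law of $W$ is invariant under permutations, so \eqref{eq:conc} applied to both sets gives
\[
0\le F_t(\cB)-F_t(\cB')\le C\sqrt{|A|\log(m+1)/m}+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Fix $T$ and take $\delta$ from Proposition~\ref{prop:step}. The sequence $F_0(A^M)$ is constant for every block. Let $t\le T$ and $s=\min(\delta,t)$. By induction, it suffices to prove both claims at $t$, assuming that $F_{t-s}(A^M)$ converges for \emph{every} block $A$.

Fix a block $A$ of size $n$ and $\epsilon>0$. For an $m$-type $\mu'$, the block $A'=A^m_{\mu'}$ has size $nm$ and is transitive under permutations of its $m$ letters. It is $\Theta$-bounded, with $\Theta$ depending only on $A$. Choose $m$ so large that Lemma~\ref{lem:types} applies and $\varepsilon_{nm}\le\epsilon$.

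Choose deterministic symmetric matrices $B_1,\ldots,B_q$ whose empirical law is within $\epsilon$ of the GOE law of size $nm$, in the quadratic Wasserstein distance for $\|\cdot\|$. Define a new block
\[
A''=\prod_{i=1}^q\big\{(\sigma,\,y-\sqrt s\,B_i\sigma):(\sigma,y)\in A'\big\}.
\]
Let $M'=q\lfloor M/(mq)\rfloor$. By the law of large numbers, $W_1,\ldots,W_{M'}$ can be matched to $M'/q$ copies of the list $(B_i)$ with expected mean square error at most $\epsilon^2+o(1)$. The matrix $W$ is independent of this matching and invariant in law under permutations. Comparing exponents by the Cauchy-Schwarz inequality gives
\[
\big|F_{t-s,s}(A',M')-F_{t-s}\big((A'')^{M'/q}\big)\big|\le C\epsilon+o(1).
\]
The second term on the left converges by the induction hypothesis. Call its limit $f(\mu')$. Proposition~\ref{prop:step} and Lemma~\ref{lem:types} now yield
\[
|F_t(A^M_\mu)-f(\mu')|\le C\epsilon+o(1)\qquad\text{whenever }\|\mu-\mu'\|_1\le2|A|/m .
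\]
If $\mu_M$ converges, then one $m$-type $\mu'$ serves for all large $M$. Also, $F_t(A^M)$ is within $C\epsilon+o(1)$ of $\max_{\mu'}f(\mu')$. Since $\epsilon$ is arbitrary, both sequences are Cauchy.
\end{proof}

\section{Proof of Theorem~\ref{thm:ldp}}\label{sec:ldp}

We metrize $\cP$ by the transport distance with cost $\min(1,|\cdot|)$. The set
\[
\cK=\Big\{\nu\in\cP:\int|l|^2\,d\nu(m,l)\le9S^2\Big\}
\]
is compact, and integrals of continuous functions of linear growth are continuous on it. By the Bai-Yin theorem \cite{BY88}, almost surely $L_N(\sigma)\in\cK$ for all $\sigma$ once $N$ is large.

We first treat Gaussian couplings. Adding an independent Gaussian diagonal moves every $L_N(\sigma)$ by $o(1)$ almost surely, so we may take $l(\sigma)=W\sigma$ with $W$ a GOE matrix. Write $\cN_N(\nu,\varepsilon)$ for the number of $\sigma$ with $L_N(\sigma)$ in the open ball of radius $\varepsilon$ about $\nu$. The next proposition transfers a count from one subsequence to all large sizes.

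\begin{proposition}\label{prop:transfer}
Let $a\ge0$, and suppose that $\PP(\cN_N(\nu,\varepsilon)\ge e^{aN})\ge e^{-o(N)}$ along a subsequence. Then almost surely
\[
\liminf_{N\to\infty}\frac1N\log\cN_N(\nu,2\varepsilon)\ge a.
\]
\end{proposition}

\begin{proof}
Fix $0<\gamma<\min(\varepsilon,1)/10$, and let $w(z)=\varrho^d(K/2\pi)^{d/2}e^{-K|z|^2/2}$. Choose $K$ large and then $\varrho$ small, so that $|\cS|2^de^{-K\gamma^2/4}\le e^{-1}$ and, for all $z\in\R^d$,
\begin{equation}\label{eq:kernel}
\sum_yw(z-y)\le e^\gamma,\qquad
\sum_{|y-z|\le\gamma}w(z-y)\ge e^{-\gamma},\qquad
\sum_yw(z-y)e^{K|z-y|^2/4}\le2^d.
\end{equation}
The sums run over $y\in\varrho\mathbb Z^d$. Let $\vartheta>0$ be small. Let $A$ be the block of size one formed by all $(m,y)\in\cS\times\varrho\mathbb Z^d$ with $|y|\le3S/\sqrt\vartheta+1$. For an $N$-type $\mu$, put
\[
\widetilde Z_N(\mu)=\sum_{(\sigma,y)\in A^N_\mu}\prod_{i=1}^Nw\big((W\sigma)_i-y_i\big)=w(0)^NZ_1(A^N_\mu).
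\]
By \eqref{eq:kernel}, the terms with $|W\sigma-y|\ge\gamma\sqrt N$ sum to at most $e^{-N}$. Therefore
\begin{equation}\label{eq:upper}
\widetilde Z_N(\mu)\le e^{\gamma N}\cN_N(\mu,\gamma)+e^{-N}.
\end{equation}

For a lower bound, we discard the sites with the largest fields. Below, $o_\vartheta(1)$ denotes a quantity that vanishes as $N\to\infty$ and then $\vartheta\to0$. Work on the event that $\|W\|\le3$ and $\cN_N(\nu,\varepsilon)\ge e^{aN}$, which still has probability $e^{-o(N)}$ along the subsequence.

For each counted $\sigma$, let $E(\sigma)$ be a set of $\lceil\vartheta N\rceil$ sites with the largest $|l_i(\sigma)|$. The other fields have norm at most $3S/\sqrt\vartheta$. By the pigeonhole principle, there is a set $E$ such that the configurations with $E(\sigma)=E$ have at least $e^{(a-o_\vartheta(1))N}$ distinct restrictions to $E^c$. Put $N'=|E^c|$ and $W^E=\sqrt{N/N'}\,W_{E^c,E^c}$. Then
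\[
\|W^E\|\le4,\qquad|W^E\sigma_{E^c}-(W\sigma)_{E^c}|\le C\sqrt{\vartheta N}.
\]

For each such $\sigma$, sum over the grid vectors $y$ with $|y_i-l_i(\sigma)|\le\gamma$ for all $i\in E^c$. For small $\vartheta$, these satisfy $|y|^2\le32S^2N'$, and the type of $(\sigma_{E^c},y)$ is within $\varepsilon+2\gamma$ of $\nu$. Replacing $(W\sigma)_{E^c}$ by $W^E\sigma_{E^c}$ changes each weight by a factor $e^{o_\vartheta(1)N}$. By \eqref{eq:kernel}, one of these polynomially many types $\mu$ satisfies
\[
\log\widetilde Z_{N'}(\mu)\ge(a-\gamma-o_\vartheta(1))N
\]
for the matrix $W^E$. By a union bound, some deterministic pair $(E,\mu)$ satisfies this inequality, together with $\|W^E\|\le4$, with probability at least $e^{-o_\vartheta(1)N}$.

For deterministic $E$, the matrix $W^E$ is GOE. Apply \eqref{eq:conc} with $\Theta=32S^2$, so that its constant does not depend on $\vartheta$. For small enough $\vartheta$, we obtain a subsequence of sizes $N'$ and types $\mu_{N'}$, within $\varepsilon+2\gamma$ of $\nu$, such that
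\[
\frac1{N'}\E\log\widetilde Z_{N'}(\mu_{N'})\ge a-2\gamma .
\]
Pass to a further subsequence on which the types converge, and extend it to a convergent sequence $(\mu_N)$ indexed by all $N$. By Theorem~\ref{thm:soft}, $N^{-1}\E\log\widetilde Z_N(\mu_N)$ has a limit, which is at least $a-2\gamma$. Now \eqref{eq:conc}, the Borel-Cantelli lemma and \eqref{eq:upper} give
\[
\liminf_{N\to\infty}\frac1N\log\cN_N(\nu,\varepsilon+4\gamma)\ge a-3\gamma
\]
almost surely. Let $\gamma\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
For Gaussian couplings, define
\[
\ent(\nu,\varepsilon)=\sup\Big\{a\ge0:\limsup_{N\to\infty}\frac1N\log\PP\big(\cN_N(\nu,\varepsilon)\ge e^{aN}\big)=0\Big\},
\qquad\ent(\nu)=\lim_{\varepsilon\downarrow0}\ent(\nu,\varepsilon),
\]
with $\sup\emptyset=-\infty$. The Borel-Cantelli lemma and Proposition~\ref{prop:transfer} give, almost surely,
\[
\limsup_{N\to\infty}\frac1N\log\cN_N(\nu,\varepsilon)\le\ent(\nu,\varepsilon)\le\liminf_{N\to\infty}\frac1N\log\cN_N(\nu,2\varepsilon).
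\]
This holds simultaneously for rational $\varepsilon$ and for $\nu$ in a countable dense set. Comparing nested balls, we see that on the same event, for every $\nu$, the upper and lower exponential rates of $\cN_N(\nu,\varepsilon)$ both tend to $\ent(\nu)$ as $\varepsilon\downarrow0$. It also follows that $\ent$ is upper semicontinuous and equals $-\infty$ outside $\cK$. The lower bound in (a) is immediate, and the upper bound follows by covering $\overline\Gamma\cap\cK$ with finitely many balls. By Varadhan's lemma, for every bounded continuous $\Psi$ on $\cP$,
\begin{equation}\label{eq:laplace}
\frac1N\Lambda_N(\Psi)\to\max(\ent+\Psi),\qquad\text{where }\Lambda_N(\Psi)=\log\sum_\sigma e^{N\Psi(L_N(\sigma))}.
\end{equation}

Now assume only \eqref{eq:disorder}. Let $\Psi$ be a polynomial in finitely many integrals $\int f\,d\nu$, with each $f$ smooth and compactly supported in $l$. For $q\le3$, the $q$-th derivative of $N\Psi(L_N(\sigma))$ in one coupling $g_{ij}$ is bounded by $C_\Psi N^{-q/2}$. The same is then true of $\Lambda_N(\Psi)$. The Lindeberg replacement argument \cite{Cha06} shows that $\E\Lambda_N(\Psi)$ differs from its Gaussian value by $O(\sqrt N)$.

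Reveal the couplings one at a time. The martingale increments of $\Lambda_N(\Psi)$ are bounded by $C_\Psi N^{-1/2}(1+|g_{ij}|)$, so Burkholder's inequality gives $\E|\Lambda_N(\Psi)-\E\Lambda_N(\Psi)|^4=O(N^2)$. Thus \eqref{eq:laplace} holds almost surely for this $\Psi$. By the Stone-Weierstrass theorem, countably many such functions are dense in $C(\cK)$. Hence almost surely \eqref{eq:laplace} holds for all $\Psi\in C(\cK)$, and Bryc's theorem \cite[Theorem 4.4.2]{DZ98} gives (a).

Part (b) is \eqref{eq:laplace} with $\Psi(\nu)=\int f\,d\nu$. For (c), the Gibbs average of $e^{N\Psi(L_N)}$ equals $\exp(\Lambda_N(\Psi+\cE)-\Lambda_N(\cE))$, and $\cE$ is continuous on $\cK$. Bryc's theorem applies again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
The functions $\cE(\nu)$ and $\int(\kappa-\Delta)_+\,d\nu$ are continuous on $\cK$. So \eqref{eq:complexity} follows from Theorem~\ref{thm:ldp}(a), compactness and the upper semicontinuity of $\ent$.

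For the last statement, the upper bound follows from \eqref{eq:complexity}. The function $\mathcal C(e,\cdot)$ is monotone, so it suffices to prove the lower bound $\mathcal C(e,\kappa')$ for every $\kappa\le0$ and $\kappa'>\kappa$. Let $W$ now denote the normalized coupling matrix, with zero diagonal. Gaussian norm bounds and a union bound give $\vartheta>0$ such that, almost surely for large $N$,
\[
2\beta S^2\|W_{E,E}\|\le(\kappa'-\kappa)/2\qquad\text{for all }|E|\le\vartheta N .
\]
Take $\sigma$ with $\sum_i(\kappa'-\Delta_i(\sigma))_+<\varepsilon'N$. For a configuration $\sigma'$, let $E$ be the set of sites where it differs from $\sigma$. If $|E|\le\vartheta N$, then
\[
H_N(\sigma')-H_N(\sigma)+\kappa|E|
\le\sum_{i\in E}(\kappa-\Delta_i(\sigma))+2\beta S^2\|W_{E,E}\|\,|E|
\le\varepsilon'N-\frac{\kappa'-\kappa}2|E| .
\]
Let $\sigma'$ maximize the left side subject to $|E|\le\vartheta N$. The maximum is nonnegative, so $|E|\le2\varepsilon'N/(\kappa'-\kappa)$. For small $\varepsilon'$ and large $N$, every single-spin move from $\sigma'$ is therefore allowed in the maximization. Such a move changes $|E|$ by at most one, so it raises $H_N$ by at most $-\kappa$. This means that $\min_i\Delta_i(\sigma')\ge\kappa$.

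The map $\sigma\mapsto\sigma'$ changes $H_N$ by $O(\varepsilon'N)$, and it is at most $e^{o(1)N}$-to-one as $\varepsilon'\downarrow0$. Applying \eqref{eq:complexity} at $\kappa'$ completes the proof.
\end{proof}

\end{document}
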